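# The Minimal Order of Optimal Feedback Schemes for the Two-User Dirty Paper Multiple-Access Channel With State Estimation at the Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user Gaussian multiple-access channel with noiseless feedback and an i.i.d. Gaussian state that both transmitters know in advance and the receiver estimates. Known Schalkwijk–Kailath (SK)-type schemes are optimal for one value of the input correlation, and rely on random coding for the rest of the rate-distortion region. We first show that random coding is unnecessary. The whole region is achieved by a linear scheme in which one message point is at most two-dimensional and the other is a scalar. We then determine exactly which minimum-distortion points with positive rates need the second dimension. At those points, the two-dimensional encoder cannot be replaced by any encoder that is monotone in a scalar message point, linear or not, whatever the other transmitter and the receiver do. For equal powers, these include all such points with $|R_1-R_2|\ge 2e^{-(R_1+R_2)}$, in nats. Both results also apply to Ozarow's channel without state.

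## I. Introduction

In the dirty paper channel [1], the transmitter knows an additive Gaussian interference before it transmits. Sutivong *et al.* [2] found the trade-off between rate and distortion under state estimation at the receiver (SE-R), and Bross and Lapidoth [3] showed that feedback leaves it unchanged. The dirty paper multiple-access channel (DP-MAC) with SE-R was solved without feedback in [4]. Recently, Xia *et al.* [5] gave its rate-distortion (R-D) region with feedback.

A main attraction of feedback is that a linear recursion can replace a codebook, as in the SK scheme [6]. Ozarow [7] extended this scheme to two transmitters. A known interference can be removed by shifting the message point [8], [9], and this carries over to the DP-MAC [10], [11], [5]. However, Ozarow's recursion drives the input correlation to one value $\rho^*$. For $\rho<\rho^*$, the schemes of [7], [10], [5] superpose a random block code, and the simplicity is lost.

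Vector message points have been used for the sum rate of many users [12], [13] and for colored noise [14], [15]. Ozarow's whole region is called linear in [16], but there any block code counts as linear. Posterior matching [17], which extends the SK scheme nonlinearly, was applied to the Gaussian MAC in [18] and recovers Ozarow's recursion. To our knowledge, no SK-type scheme of bounded dimension was known to achieve the whole region, even without state.

This paper determines how many dimensions are needed.

First, we replace Ozarow's sign change by a fixed rotation of a planar error vector. The resulting scheme achieves the whole R-D region without random coding.

Next, we prove a matching lower bound. Wherever our scheme uses the second dimension at minimum distortion, no encoder that is monotone in a scalar message point can take its place. The loss can be total: if such an encoder operates at its single-user capacity, the other rate must be zero.

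Finally, we give a complete converse for the region. The lower bound uses its equality conditions, and one step of the converse in [5] needs a further argument (Remark 2).

Section II states the model and results. Sections III and IV prove them. Section V discusses the case without state estimation.

## II. The DP-MAC With SE-R and Feedback

### A. Model Formulation

The channel output is
$$Y_t=X_{1,t}+X_{2,t}+S_t+\eta_t,\qquad t=1,\dots,n, \tag{1}$$
where $S_t\sim\mathcal N(0,Q)$ and $\eta_t\sim\mathcal N(0,1)$ are i.i.d. A noise variance $\sigma^2$ is handled by dividing all powers and distortions by $\sigma^2$. The messages $W_i$ are uniform on finite sets $\mathcal W_i$, and $W_1,W_2,S^n,\eta^n$ are independent.

As in [5], Encoder $i$ is deterministic. It sends $X_{i,t}=\varphi_{i,t}(W_i,S^n,Y^{t-1})$ subject to $\frac1n\sum_t{\rm E}X_{i,t}^2\le P_i$. The receiver computes $\hat W_1,\hat W_2,\hat S^n$ from $Y^n$. We assume $P_1,P_2,Q>0$ and measure rates in nats.

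A tuple $(R_1,R_2,D)$ is *achievable* if, for some sequence of codes with $n\to\infty$,

1. $\frac1n\ln|\mathcal W_i|\to R_i$ for $i=1,2$;
2. the average error probability $P_e^{(n)}$ tends to zero;
3. $D_n=\frac1n\sum_t{\rm E}(S_t-\hat S_t)^2$ satisfies $\limsup D_n\le D$.

By a diagonal argument, the tuples achievable with any given class of encoders form a closed set. By time sharing, an achievable tuple with a zero rate is a limit of achievable tuples with positive rates. It therefore suffices to describe the region for $R_1,R_2>0$.

**Definition 1.** An encoder is *SK-type of order $d$* if it maps the message to a point $\theta$ of a rectangular grid in $\mathbb R^d$, and each input is an affine function of $(\theta,S^n,Y^{t-1})$.

**Definition 2.** An encoder is *monotone* if there is a real function $\theta(w,s^n)$ such that, for each $(t,s^n,y^{t-1})$, the input is a nondecreasing or a nonincreasing function of $\theta(w,s^n)$.

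In Definition 2, the function and its direction may depend arbitrarily on $(t,s^n,y^{t-1})$. All SK-type encoders of order one are monotone, including those of [5]–[10]. So is posterior matching in its basic form.

### B. Main Results

For $R_1,R_2>0$, define
$$a_i=e^{R_i},\quad b_i=\sqrt{a_i^2-1},\quad g=a_1^2a_2^2,\quad \tau_-=\frac{a_2-1/a_2}{a_1+a_2},\quad \tau_+=\frac{a_2+1/a_1}{a_1+a_2}. \tag{2}$$
Then $0<\tau_-<\tau_+<1$. For $\tau\in[0,1]$, let
$$(p_1(\tau),p_2(\tau))=\begin{cases}
\big(b_1^2+(1-\tau)^2a_1^2b_2^2,\ \ \tau^2a_1^2b_2^2\big), & \tau\ge\tau_+,\\[2pt]
\left(\dfrac{1+a_1a_2}{a_1+a_2}\right)^2(b_1^2,\ b_2^2), & \tau_-\le\tau\le\tau_+,\\[6pt]
\big((1-\tau)^2a_2^2b_1^2,\ \ b_2^2+\tau^2a_2^2b_1^2\big), & \tau\le\tau_-.
\end{cases} \tag{3}$$
The branches agree at $\tau_\pm$ because $(a_1+a_2)^2+b_1^2b_2^2=(1+a_1a_2)^2$. The function $p_1$ is nonincreasing and $p_2$ is nondecreasing. Exchanging the users replaces $\tau$ by $1-\tau$.

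**Theorem 1.** *Let $R_1,R_2>0$. The tuple $(R_1,R_2,D)$ is achievable if and only if*
$$P_1=p_1(\tau)+(1-\tau)^2V^2,\qquad P_2=p_2(\tau)+\tau^2V^2 \tag{4}$$
*has a solution with $\tau\in[0,1]$, $V\ge0$, and*
$$D\ge D^*:=\frac{Qg}{g+(\sqrt Q+V)^2}. \tag{5}$$
*It is then achieved by SK-type encoders of orders*
$$(2,1)\ \text{ if }\tau>\tau_+,\qquad (1,1)\ \text{ if }\tau_-\le\tau\le\tau_+,\qquad (1,2)\ \text{ if }\tau<\tau_-.$$
*At rates $(R_1-\delta,R_2-\delta)$ with $0<\delta<\min_iR_i$, the same scheme has $P_e^{(n)}\le2\exp(-ce^{n\delta})$ for a constant $c>0$.*

The proof, in Section III, shows that every solution of (4) gives the least distortion. Hence $V$ is unique. So is $\tau$, unless $V=0$ and the solutions fill $[\tau_-,\tau_+]$.

When (4) is solvable, $\tau>\tau_+$ is equivalent to
$$(1+a_1a_2)^2(P_1-b_1^2)<b_1^4P_2. \tag{6}$$
Indeed, for fixed $V$, the ratio $(P_1-b_1^2)/P_2$ given by (4) is nonincreasing in $\tau$, and strictly decreasing on $[\tau_+,1]$. At $\tau_+$ it equals $(1-\tau_+)^2/\tau_+^2=b_1^4/(1+a_1a_2)^2$.

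**Theorem 2.** *Let Encoder 1 be monotone, and let Encoder 2 and the receiver be arbitrary.*

*(a) Suppose that $R_1,R_2>0$, that (4) is solvable and that (6) holds. Then no tuple in some neighborhood of $(R_1,R_2,D^*)$ is achievable. If $V=0$, the pair $(R_1,R_2)$ is not achievable even without a distortion constraint.*

*(b) If $R_1=\frac12\ln(1+P_1)$ is achieved, then $R_2=0$.*

The proof is in Section IV. The same statements hold with the users exchanged.

**Remark 1.** At every point $(R_1,R_2,D^*)$ with positive rates, the orders in Theorem 1 are therefore minimal for each transmitter. Condition (6) does not involve $Q$.

If $P_1=P_2$ and (6) fails, then $b_1^2<1+a_1a_2$, that is, $a_1/a_2<1+2/(a_1a_2)$. So with equal powers, two monotone encoders can attain $D^*$ only if
$$|R_1-R_2|<2e^{-(R_1+R_2)}.$$
This set has area at most 2, while the area of the rate region grows without bound with the power.

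**Remark 2.** With power fractions $\gamma=p_1(\tau)/P_1$ and $\beta=p_2(\tau)/P_2$, the tuple $(R_1,R_2,D^*)$ lies in the region stated in [5, Theorem 1]. Theorem 1 thus confirms that region as an outer bound.

The converse in [5] bounds $D$ from below by an increasing function of $R_1+R_2$, and then substitutes an *upper* bound on $R_1+R_2$. The inequalities obtained before this substitution are not sufficient. For $P_1=P_2=2$, $Q=0.01$ and $R_1=R_2=\frac12\ln2$, they allow $D=Q/2$, with $\gamma=\beta=2/3$ and $\rho=1/2$. However, $D^*>0.507Q$. Lemma 1 below supplies the missing inequality.

## III. Proof of Theorem 1

### A. Proof of Achievability

As in [2], [5], each encoder adds a multiple of the state to a message signal, and the offset of [8], [9] removes the state from the decoder's estimate. The new part is the message signal.

Each channel use changes the correlation between the two estimation errors. A scalar encoder must put all of this correlation into its next input. With a planar error vector, a rotation can keep the unwanted part in the coordinate that is not sent.

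*Parameters:* First let $\tau>\tau_+$, which is equivalent to
$$a_1\tau-1/a_1>a_2(1-\tau). \tag{7}$$
Let $\mathbf e_1,\mathbf e_2$ be the unit vectors of $\mathbb R^2$, and let $\Lambda={\rm diag}(a_1,1)$. Define $\mathbf m=(m_1,m_2)^T$ and $\bar{\mathbf m}$ by
$$m_1=\frac{a_1b_2}{b_1}(1-\tau),\quad m_2=\frac{a_1}{b_1}\sqrt{(a_1\tau-1/a_1)^2-a_2^2(1-\tau)^2},\quad \bar{\mathbf m}=\frac{\Lambda\mathbf m-b_1b_2\mathbf e_1}{a_2}. \tag{8}$$
By (7), $m_2>0$. Since $b_1b_2-a_1m_1=\frac{a_1b_2}{b_1}(a_1\tau-1/a_1)$, we have
$$a_2^2\big(|\mathbf m|^2-|\bar{\mathbf m}|^2\big)=a_2^2m_1^2+b_2^2m_2^2-(b_1b_2-a_1m_1)^2=0.$$
Hence there is a rotation $\Omega$ with $\Omega\bar{\mathbf m}=\mathbf m$. Put
$$A=\Omega\Lambda,\quad \mathbf k_1=\frac{\Omega(b_1\mathbf e_1+b_2\Lambda\mathbf m)}{a_1a_2^2},\quad k_2=\frac{b_2}{a_1a_2},\quad \lambda=1+\frac V{\sqrt Q},\quad c_0=1+|\mathbf m|.$$
Note that $\ln\det A=R_1$, in line with the control view of feedback coding [19].

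Both eigenvalues of $A$ have modulus greater than one. Indeed, $|A\mathbf x|\ge|\mathbf x|$ on $\mathbb C^2$, with equality only for multiples of $\mathbf e_2$. If $\mathbf e_2$ were an eigenvector, then $\Omega=\pm I$. This is impossible, because the second coordinates of $\bar{\mathbf m}$ and $\mathbf m$ are $m_2/a_2$ and $m_2>0$.

*Message points:* Fix $\Delta\ge1$. Let $A^{n-3}$ have singular values $\sigma_1,\sigma_2$ and orthonormal right singular vectors $\mathbf r_1,\mathbf r_2$. Encoder 1 uses the grid
$$\boldsymbol\theta_1=\sum_{j=1}^2 l_j\frac{\Delta}{\sigma_j}\mathbf r_j,\qquad l_j\in\mathbb Z,\quad 0\le l_j<\sigma_j/\Delta.$$
This grid lies in a unit square and has at least $a_1^{n-3}/\Delta^2$ points. The matrix $A^{n-3}$ maps it into a square lattice of spacing $\Delta$. Encoder 2 uses the multiples $\theta_2$ of $\Delta a_2^{3-n}$ in $[0,1)$. We keep $\lceil a_i^{n-3}/\Delta^2\rceil$ points for user $i$.

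*Encoding:* Define the offsets
$$\mathbf O_1=\lambda\sum_{t=4}^nA^{3-t}\mathbf k_1S_t,\qquad O_2=\lambda\sum_{t=4}^na_2^{3-t}k_2S_t.$$
Their second moments are bounded in $n$, because the coefficients decay geometrically.

At times 1 and 2, Encoder 1 alone sends the coordinates of $c_0(\boldsymbol\theta_1+\mathbf O_1)-(S_1,S_2)^T$. At time 3, Encoder 2 alone sends $c_0(\theta_2+O_2)-S_3$. From the feedback they obtain, respectively,
$$\boldsymbol\xi_4=(\eta_1,\eta_2)^T/c_0,\qquad \zeta_4=\eta_3/c_0.$$
At each time $t\ge4$, they send
$$X_{1,t}=b_1\mathbf e_1^T\boldsymbol\xi_t+\frac{(1-\tau)V}{\sqrt Q}S_t,\qquad X_{2,t}=\sqrt{p_2(\tau)}\,\zeta_t+\frac{\tau V}{\sqrt Q}S_t, \tag{9}$$
and update
$$\boldsymbol\xi_{t+1}=A\boldsymbol\xi_t-\mathbf k_1(Y_t-\lambda S_t),\qquad \zeta_{t+1}=a_2\zeta_t-k_2(Y_t-\lambda S_t). \tag{10}$$
All $\boldsymbol\xi_t$ and $\zeta_t$ are linear functions of the noise alone.

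*Power:* Write $\boldsymbol\xi_t=\mathbf u_t+\mathbf m\zeta_t$ with $\mathbf u_t=(u_{1,t},u_{2,t})^T$, and define
$$v_t=\frac{b_1u_{1,t}+\eta_t}{a_1},\qquad \bar{\mathbf u}_t=\Big(\frac{u_{1,t}-b_1\eta_t}{a_1},\ u_{2,t}\Big)^T,\qquad y_t=\frac{Y_t-\lambda S_t}{a_1a_2}. \tag{11}$$
The message signals in (9) are
$$b_1u_{1,t}+(1-\tau)a_1b_2\zeta_t\qquad\text{and}\qquad\tau a_1b_2\zeta_t. \tag{12}$$
So $Y_t-\lambda S_t=a_1(v_t+b_2\zeta_t)$, and (10) gives
$$y_t=\frac{v_t+b_2\zeta_t}{a_2},\qquad \zeta_{t+1}=\frac{\zeta_t-b_2v_t}{a_2}. \tag{13}$$
By (11), $\Lambda\mathbf u_t=\bar{\mathbf u}_t+b_1v_t\mathbf e_1$. Inverting (13) gives $v_t=(y_t-b_2\zeta_{t+1})/a_2$ and $\zeta_t=(\zeta_{t+1}+b_2y_t)/a_2$. Therefore
$$\Lambda\boldsymbol\xi_t=\bar{\mathbf u}_t+\bar{\mathbf m}\zeta_{t+1}+\frac{b_1\mathbf e_1+b_2\Lambda\mathbf m}{a_2}\,y_t.$$
Substituting in (10) yields $\boldsymbol\xi_{t+1}=\Omega\bar{\mathbf u}_t+\mathbf m\zeta_{t+1}$, that is, $\mathbf u_{t+1}=\Omega\bar{\mathbf u}_t$.

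Since $a_i^2=1+b_i^2$, the map
$$(\mathbf u_t,\zeta_t,\eta_t)\longmapsto(\mathbf u_{t+1},\zeta_{t+1},y_t)$$
is a composition of three plane rotations, and so is orthogonal. The choice of $c_0$ gives ${\rm Cov}(\mathbf u_4,\zeta_4)\preceq I$. By induction,
$${\rm Cov}(\mathbf u_t,\zeta_t)\preceq I,\qquad {\rm E}y_t^2\le1\qquad(t\ge4). \tag{14}$$
Now (12), (3) and (4) give ${\rm E}X_{i,t}^2\le P_i$ for $t\ge4$. The first three slots use bounded energy. Appending a bounded number of silent slots therefore meets both power constraints.

*Decoding:* The receiver computes
$$\hat{\boldsymbol\theta}_1=\frac{(Y_1,Y_2)^T}{c_0}-\sum_{t=4}^nA^{3-t}\mathbf k_1Y_t,\qquad \hat\theta_2=\frac{Y_3}{c_0}-\sum_{t=4}^na_2^{3-t}k_2Y_t.$$
Unrolling (10) shows that the offsets cancel:
$$\hat{\boldsymbol\theta}_1=\boldsymbol\theta_1+A^{3-n}\boldsymbol\xi_{n+1},\qquad \hat\theta_2=\theta_2+a_2^{3-n}\zeta_{n+1}.$$
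Rounding to the grids is correct if $|\boldsymbol\xi_{n+1}|<\Delta/2$ and $|\zeta_{n+1}|<\Delta/2$. By (14), these centered Gaussian variables have covariance at most $(1+|\mathbf m|^2)I$. Hence
$$P_e^{(n)}\le2\exp\Big(-\frac{\Delta^2}{8(1+|\mathbf m|^2)}\Big).$$
Taking $\Delta=n$ achieves $(R_1,R_2)$. Taking $\Delta^2=e^{n\delta}$ gives the stated error bound.

*State estimation:* For $t\ge4$, $Y_t=\lambda S_t+\sqrt g\,y_t$ with $y_t$ independent of $S_t$. By (14), the estimate $\hat S_t=\lambda QY_t/(\lambda^2Q+g)$ has distortion at most $Qg/(\lambda^2Q+g)=D^*$. In the boundedly many other slots, set $\hat S_t=0$.

*The other cases:* If $\tau_-\le\tau\le\tau_+$, use $\tau_+$ in place of $\tau$ in (8) and (12), and keep (9). Then $m_2=0$ and $\bar{\mathbf m}=-\mathbf m$. Delete the second coordinate, take $\Omega=-1$, and leave slot 2 silent. The analysis is unchanged, and the recursion is Ozarow's in steady state. If $\tau<\tau_-$, exchange the users. ∎

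### B. Proof of Converse

The idea is to bound the power of the sum of the inputs, and then argue as for one transmitter [2].

Take a sequence of codes achieving $(R_1,R_2,D)$. Let $\mathsf t$ be an independent uniform time, and put $T=(\mathsf t,S^n,Y^{\mathsf t-1})$. Write $X_1,X_2,S,\eta,Y$ for the variables at time $\mathsf t$, and let
$$\tilde X_i=X_i-{\rm E}[X_i|T],\qquad X=X_1+X_2,\qquad \tilde X=\tilde X_1+\tilde X_2.$$
Fano's inequality and the chain rule give
$$R_1-o(1)\le\tfrac1nI(W_1;Y^n|W_2,S^n)=h(Y|T,W_2)-h(\eta)\le I(X_1;Y|X_2,T), \tag{15}$$
and likewise for $R_2$. They also give
$$I(X;Y|T)=h(Y|T)-h(\eta)=\tfrac1nI(W_1,W_2;Y^n|S^n)=R_1+R_2+o(1). \tag{16}$$
In particular,
$${\rm E}X^2\ge{\rm E}\tilde X^2\ge g-1-o(1). \tag{17}$$
We will use the identity
$$\tau x_1^2+(1-\tau)x_2^2=\tau(1-\tau)(x_1+x_2)^2+\big(\tau x_1-(1-\tau)x_2\big)^2. \tag{18}$$

**Lemma 1.** *For every $\tau\in[0,1]$,*
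$${\rm E}\big(\tau\tilde X_1-(1-\tau)\tilde X_2\big)^2\ge\mathcal E(\tau)-o(1),$$
*where $\mathcal E(\tau)=\tau p_1(\tau)+(1-\tau)p_2(\tau)-\tau(1-\tau)(g-1)$. For $\tau\ge\tau_+$, we have $\mathcal E(\tau)=\tau^2b_1^2$.*

The proof is in Appendix A. Centering cannot increase a second moment, so (18) and Lemma 1 give
$$\tau P_1+(1-\tau)P_2\ge\tau(1-\tau){\rm E}X^2+\mathcal E(\tau)-o(1). \tag{19}$$

*Solvability of (4):* Put $d_i(\tau)=P_i-p_i(\tau)$. By (17) and (19),
$$\tau d_1(\tau)+(1-\tau)d_2(\tau)\ge0\qquad(0\le\tau\le1). \tag{20}$$
Thus $d_1(1)\ge0$ and $d_2(0)\ge0$, so the continuous function $\tau^2d_1-(1-\tau)^2d_2$ has a zero $\tau$.

- If $0<\tau<1$, then $d_1=(1-\tau)^2x$ and $d_2=\tau^2x$ for some real $x$. By (20), $x\ge0$. Take $V=\sqrt x$.
- If $\tau=1$, then $d_1\le d_1(1)=0$ everywhere. By (20) and continuity, $d_2(1)\ge0$. Take $V^2=d_2(1)$.
- The case $\tau=0$ is symmetric.

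*The distortion:* Let $(\tau,V)$ be any solution of (4). Then
$$\tau P_1+(1-\tau)P_2=\mathcal E(\tau)+\tau(1-\tau)(g-1+V^2). \tag{21}$$
For $0<\tau<1$, comparison with (19) gives
$${\rm E}X^2\le g-1+V^2+o(1). \tag{22}$$
If $\tau=1$, then $P_1=b_1^2$ and $g-1+V^2=P_1+P_2$. Applying (19) at $\tau'\in(\tau_+,1)$ gives ${\rm E}X^2\le P_1+P_2/\tau'+o(1)$, and letting $\tau'\to1$ proves (22). The case $\tau=0$ is symmetric.

The Gaussian rate-distortion bound gives $I(S^n;Y^n)\ge\frac n2\ln(Q/D_n)$. Also, $I(W_1,W_2,S^n;Y^n)\le\frac n2\ln{\rm E}Y^2$. Since $S$ is a function of $T$, (16) and the Cauchy–Schwarz inequality yield
$$(1-o(1))\frac{Qg}{D_n}\le{\rm E}Y^2\le1+Q+{\rm E}X^2+2\sqrt{Q\,({\rm E}X^2-{\rm E}\tilde X^2)}. \tag{23}$$
By (17) and (22), the right side is at most $g+(\sqrt Q+V)^2+o(1)$. Hence $D\ge D^*$. ∎

We record the equality conditions. If $D=D^*$, then (23) forces
$${\rm E}X^2\to g-1+V^2,\qquad {\rm E}\tilde X^2\to g-1. \tag{24}$$
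If $V=0$, then (24) follows from (17) and (22) alone.

## IV. Proof of Theorem 2

The idea is to draw two message pairs from the posterior and ask which has the larger message point for user 1. For a monotone encoder, the answer can be read from the last input or from the next one. Optimality fixes the laws of both inputs, and the two readings are inconsistent when $\tau>\tau_+$.

We keep the notation of Section III-B. For a fixed $\tau\in(0,1]$, put
$$N=\tilde X_2/\tau,\qquad U=\tilde X_1-(1-\tau)N,\qquad \tilde Y=Y-{\rm E}[Y|T]=N+U+\eta.$$
The variable $N$ is a function of $(T,W_2)$ and has bounded second moment.

A superscript $+$ denotes the same quantity at time $\mathsf t+1$, so $T^+$ is equivalent to $(T,Y)$. The event $\mathsf t=n$ has probability $1/n$ and is ignored. Any limit in probability at time $\mathsf t$ then also holds at time $\mathsf t+1$. A conditional law is said to *converge* if its Lévy distance to the limit tends to zero in probability.

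Given $T^+$, let $(W_1',W_2')$ be a conditionally independent copy of $(W_1,W_2)$. Primed variables are computed from these messages and the same $T^+$.

**Lemma 2.** *Suppose that Encoder 1 is monotone, $R_1>0$, and ${\rm E}U^2\le b_1^2+o(1)$. Then*
$$|a_1\tau-1/a_1|\,|N-N'|-(1-\tau)\,|N^+-N^{+\prime}|\to0\quad\text{in probability}. \tag{25}$$

*Proof.* By (15), $h(U+\eta|T,W_2)\ge\frac12\ln(2\pi ea_1^2)-o(1)$. Also, ${\rm E}(U+\eta)^2\le a_1^2+o(1)$. Hence
$${\rm E}\,D_{\rm KL}\big(P_{U+\eta|T,W_2}\,\big\|\,\mathcal N(0,a_1^2)\big)\to0. \tag{26}$$
Apply Pinsker's inequality and divide by the characteristic function of $\eta$. This shows that the law of $U$ given $(T,W_2)$ converges to $\mathcal N(0,b_1^2)$. So does the law of $U^+$ given $(T^+,W_2)$.

Given $(T,W_2)$, observing $Y$ is the same as observing $U+\eta$, which is tight. Under Gaussian noise, Bayes' formula makes the posterior weakly continuous, jointly in the prior and the observation. Therefore the law of
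$$U^\circ=U-(b_1^2/a_1^2)(U+\eta)$$
given $(T^+,W_2)$ converges to $\mathcal N(0,b_1^2/a_1^2)$.

Since $U+\eta=\tilde Y-N$, and both copies share $\tilde Y$,
$$\begin{aligned}
X_1-X_1'&=(U^\circ-U^{\circ\prime})+(a_1^{-2}-\tau)(N-N'),\\
X_1^+-X_1^{+\prime}&=(U^+-U^{+\prime})+(1-\tau)(N^+-N^{+\prime}).
\end{aligned}$$
Condition on $\mathcal F=(T^+,W_2,W_2')$. Then $W_1$ and $W_1'$ are independent, and the last term of each line is constant. The laws of the first terms converge to $\mathcal N(0,2b_1^2/a_1^2)$ and $\mathcal N(0,2b_1^2)$.

These limits have continuous distribution functions, so the distribution functions converge uniformly. In particular, the ties $X_1=X_1'$ and $X_1^+=X_1^{+\prime}$ have vanishing probability. Put $\Psi(x)=\Pr\{|Z|\le x\}$ for $Z\sim\mathcal N(0,2b_1^2)$. Then, up to terms tending to zero in probability,
$$\begin{aligned}
\big|{\rm E}[{\rm sgn}(X_1-X_1')\,|\,\mathcal F]\big|&=\Psi\big(|a_1\tau-1/a_1|\,|N-N'|\big),\\
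\big|{\rm E}[{\rm sgn}(X_1^+-X_1^{+\prime})\,|\,\mathcal F]\big|&=\Psi\big((1-\tau)|N^+-N^{+\prime}|\big).
\end{aligned}$$
By monotonicity, outside ties each sign equals ${\rm sgn}\big(\theta(W_1,S^n)-\theta(W_1',S^n)\big)$ times a factor $\pm1$ determined by $T^+$. So the difference of the two left sides tends to zero in probability. The arguments of $\Psi$ are tight, and $\Psi$ is continuous and strictly increasing on $[0,\infty)$. This gives (25). ∎

We next find the law of $N-N'$ under the hypotheses of Lemma 2. Let $\pi_T$ be the law of $N$ given $T$, and let $\phi$ be the density of $\mathcal N(0,a_1^2)$.

By (26), the law of $(T,N,\tilde Y)$ is within $o(1)$ in total variation of the law obtained by adding independent noise with density $\phi$ to $N$. Adjoining a second sample from the posterior of $N$ multiplies this distance by at most three. Thus, for bounded continuous $f$,
$${\rm E}f(N-N')={\rm E}\,\Gamma_f(\pi_T)+o(1), \tag{27}$$
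where
$$\Gamma_f(\pi)=\int\frac{\iint f(x-x')\phi(y-x)\phi(y-x')\,\pi(dx)\pi(dx')}{(\pi*\phi)(y)}\,dy.$$
The functional $\Gamma_f$ is weakly continuous. Indeed, if $\pi_k\to\pi$ weakly, the integrand converges pointwise. It is bounded by $\|f\|_\infty\,\pi_k*\phi$, which converges in $L^1$ by Scheffé's lemma.

### A. Proof of Part (a)

Suppose that $(R_1,R_2,D^*)$ is achieved, or that $V=0$ and $(R_1,R_2)$ is achieved. Let $\tau>\tau_+$ solve (4). In both cases (24) holds. By (18) and (21),
$$\tau^2{\rm E}U^2\le\tau P_1+(1-\tau)P_2-\tau(1-\tau){\rm E}X^2\to\mathcal E(\tau)=\tau^2b_1^2.$$
So Lemma 2 applies.

By (16) and (24), $h(\tilde Y|T)\to\frac12\ln(2\pi eg)$ and ${\rm E}\tilde Y^2\to g$. Hence
$${\rm E}\,D_{\rm KL}\big(P_{\tilde Y|T}\,\big\|\,\mathcal N(0,g)\big)\to0.$$
Together with (26), this shows that $\pi_T*\phi$ converges to $\mathcal N(0,g)$. Dividing characteristic functions, $\pi_T$ converges to $\mathcal N(0,\nu^2)$, where $\nu^2=g-a_1^2>0$.

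Given $T^+$, the variables $N^+$ and $N^{+\prime}$ are independent with law $\pi_{T^+}$. Using this and (27), we obtain the limits in distribution
$$N^+-N^{+\prime}\to\mathcal N(0,2\nu^2),\qquad N-N'\to\mathcal N(0,2\nu^2/a_2^2).$$
Here $\nu^2a_1^2/g=\nu^2/a_2^2$ is the Gaussian posterior variance. Now (25) forces
$$|a_1\tau-1/a_1|=a_2(1-\tau),$$
which contradicts (7). The tuples achievable with a monotone Encoder 1 form a closed set, so a whole neighborhood is excluded. ∎

### B. Proof of Part (b)

Take $\tau=1$. Then ${\rm E}U^2\le P_1=b_1^2$, and Lemma 2 gives $N-N'\to0$ in probability.

Draw $N''$ from $\pi_T$, independently of all other variables given $T$. Let $f(x)=\min(|x|,1)$. Since $\pi*\phi\le\phi(0)$, (27) gives
$${\rm E}\big[f(N-N'')\,(\phi*\phi)(N-N'')\big]\le\phi(0)\,{\rm E}\,\Gamma_f(\pi_T)\to0.$$
As $N-N''$ is tight, it tends to zero in probability. Hence $M=\tilde Y-N''$ converges in distribution to $\mathcal N(0,a_1^2)$, with bounded second moment.

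For $0<\epsilon<1$, consider the density $q(x)=(1-\epsilon)\phi(x)+\frac\epsilon2e^{-|x|}$. The function $|\ln q|$ grows at most linearly, so uniform integrability gives
$$h(Y|T)=h(M|T,N'')\le-{\rm E}\ln q(M)\to-\int\phi\ln q\le\tfrac12\ln(2\pi ea_1^2)-\ln(1-\epsilon).$$
Letting $\epsilon\to0$ and using (16), we obtain $R_1+R_2\le R_1$. ∎

## V. Discussion: The Case Without State Estimation

When $V=0$, neither the construction nor the proof of Theorem 2(a) uses the distortion or the assumption $Q>0$. Theorem 2(b) uses neither in any case. These results therefore also apply to the DP-MAC of [10], [11] and to Ozarow's channel without state.

One curved arc of Ozarow's boundary is
$$R_1=\tfrac12\ln\big(1+P_1(1-\rho^2)\big),\qquad R_1+R_2=\tfrac12\ln\big(1+P_1+P_2+2\rho\sqrt{P_1P_2}\big),\qquad 0\le\rho<\rho^*.$$
The condition $\rho<\rho^*$ means that $R_2<\frac12\ln(1+P_2(1-\rho^2))$, that is, $P_2/P_1>b_2^2/b_1^2$.

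On this arc, $(P_1,P_2)$ equals the expression in the first line of (3) at $\tau=\sqrt{P_2}/(\rho\sqrt{P_1}+\sqrt{P_2})$. The ratio of its second entry to its first increases on $[0,1]$ and equals $b_2^2/b_1^2$ at $\tau_+$. Thus $\tau>\tau_+$ and $V=0$. Every point of the arc is achieved with orders $(2,1)$, and none is achieved with a monotone Encoder 1. The other arc is symmetric.

For example, take $P_1=1$, $P_2=2$, $\rho=0$ and no state. Then $\Omega$ is a rotation by $45^\circ$. Writing $\boldsymbol\xi_t=(\xi_{1,t},\xi_{2,t})^T$, the inputs are $X_{1,t}=\xi_{1,t}$ and $X_{2,t}=\sqrt2\,\zeta_t$, and the updates are
$$\xi_{1,t+1}=\xi_{1,t}+\frac{\xi_{2,t}}{\sqrt2}-\frac{Y_t}2,\qquad \xi_{2,t+1}=-\xi_{1,t}+\frac{\xi_{2,t}}{\sqrt2},\qquad \zeta_{t+1}=\sqrt2\,\zeta_t-\frac{Y_t}2.$$
Each user conveys half a bit per channel use. By Theorem 2(b), a monotone Encoder 1 at the same rate leaves user 2 with rate zero. For general powers, the loss at this corner is $\frac12\ln\big(1+P_2/(1+P_1)\big)$, which is unbounded.

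Theorem 2(a) does not give the size of the excluded neighborhood, and the exact region of monotone encoders remains open. As in [5], the construction assumes noiseless feedback and exact real arithmetic.

## Appendix A: Proof of Lemma 1

For $\tau\ge\tau_+$, substituting (3) and $g-1=b_1^2+a_1^2b_2^2$ gives $\mathcal E(\tau)=\tau^2b_1^2$. Let $U=\tilde X_1-\frac{1-\tau}\tau\tilde X_2$. Given $(T,W_2)$, the output is a known shift of $U+\eta$. So (15) gives $R_1-o(1)\le\frac12\ln(1+{\rm E}U^2)$, as required. The case $\tau\le\tau_-$ is symmetric.

Now let $\tau_-<\tau<\tau_+$. We use (16) as an *upper* bound on $I(X;Y|T)$. This is in the spirit of dependence balance [20], whose Gaussian evaluation was studied in [21]. Our tool is the I-MMSE relation [22]. If ${\rm E}X^2<\infty$ and $B$ is a standard Brownian motion independent of $(X,C)$, then
$$2I(X;X+B_1|C)=\int_0^1{\rm mmse}(X\,|\,C,\ rX+B_r)\,dr. \tag{A1}$$

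*A reference covariance:* Let $K^*$ be the covariance matrix of
$$\big(b_1Z_1+(1-\tau_+)a_1b_2Z_2,\ \ \tau_+a_1b_2Z_2\big),$$
where $Z_1,Z_2$ are independent standard Gaussians. It is positive definite and has positive entries. Its diagonal is the middle line of (3), and $\mathbf 1^TK^*\mathbf 1=g-1$, where $\mathbf 1=(1,1)^T$. These three numbers determine $K^*$, so the same construction with the users exchanged gives the same matrix. Hence $(K^{*-1})_{ii}=1/b_i^2$ for both $i$.

Put $\mathbf v=(\tau,\tau-1)^T$, $\mathbf z=K^*\mathbf v$ and $\mathbf c=K^*\mathbf 1$. By (18), $\mathbf v^TK^*\mathbf v=\mathcal E(\tau)$. Both coordinates of $\mathbf z$ increase with $\tau$, since $c_1,c_2>0$. Moreover, $z_2=0$ at $\tau_+$, and by symmetry $z_1=0$ at $\tau_-$. Thus
$$z_1>0>z_2. \tag{A2}$$

*A monotone matrix:* Let $Y(r)=rX+B_r$, with $B$ an independent Brownian motion. Let $K_r$ be the covariance of the error $\boldsymbol\epsilon_r$ of the conditional mean of $(X_1,X_2)^T$ given $(T,Y(r))$. Define
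$$J_r=K^{*-1}+r\mathbf 1\mathbf 1^T,\qquad H_r=J_rK_rJ_r-J_r.$$
For $r<r'$, update the conditional mean $\hat{\mathbf X}_r$ by adding
$$J_{r'}^{-1}\mathbf 1\big(Y(r')-Y(r)-(r'-r)\mathbf 1^T\hat{\mathbf X}_r\big).$$
The new error $\boldsymbol\epsilon$ satisfies $J_{r'}\boldsymbol\epsilon=J_r\boldsymbol\epsilon_r-\mathbf 1(B_{r'}-B_r)$. Since $Y(r')$ is a sufficient statistic for the path up to $r'$, the covariance of $\boldsymbol\epsilon$ is at least $K_{r'}$. Therefore
$$J_{r'}K_{r'}J_{r'}\preceq J_rK_rJ_r+(r'-r)\mathbf 1\mathbf 1^T,$$
that is, $H_{r'}\preceq H_r$.

*The rate constraints:* The vector $\mathbf w=J_r\mathbf e_1/(J_r)_{11}$ has first coordinate one, and $(J_r)_{11}=b_1^{-2}+r$. Hence
$${\rm mmse}(X\,|\,T,X_2,Y(r))\le\mathbf w^TK_r\mathbf w=\frac{b_1^2}{1+rb_1^2}+\frac{b_1^4\,(H_r)_{11}}{(1+rb_1^2)^2}.$$
The first term integrates to $2R_1$. The same holds for user 2. Since $J_r^{-1}\mathbf 1=\mathbf c/(1+r(g-1))$, we also have
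$${\rm mmse}(X\,|\,T,Y(r))=\frac{g-1}{1+r(g-1)}+\frac{\mathbf c^TH_r\mathbf c}{(1+r(g-1))^2},$$
where the first term integrates to $2(R_1+R_2)$.

For $x>0$, let $f_x(r)=(1+x)/(1+rx)^2$, a probability density on $[0,1]$. Put $\bar H=\int_0^1H_rf_{g-1}(r)\,dr$. By (A1), (15) and (16),
$$\int_0^1(H_r)_{ii}\,f_{b_i^2}(r)\,dr\ge-o(1)\quad(i=1,2),\qquad \mathbf c^T\bar H\mathbf c=o(1). \tag{A3}$$

*Conclusion:* The distribution function of $f_x$ is $(1+x)r/(1+rx)$, which increases with $x$. Since $g-1\ge b_i^2$ and $(H_r)_{ii}$ is nonincreasing in $r$, (A3) gives $\bar H_{ii}\ge-o(1)$. The last part of (A3), with $c_1,c_2>0$, then gives $\bar H_{12}\le o(1)$. By (A2), $\mathbf z^T\bar H\mathbf z\ge-o(1)$. Finally, $H_0\succeq\bar H$, so
$${\rm E}\big(\tau\tilde X_1-(1-\tau)\tilde X_2\big)^2=\mathbf v^TK_0\mathbf v=\mathcal E(\tau)+\mathbf z^TH_0\mathbf z\ge\mathcal E(\tau)-o(1).\qquad∎$$
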